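# The Minimax Error of Noise Standard Deviation Estimation as a Function of the Minimum Signal to Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ independent $d$-dimensional observations made of white Gaussian noise, to which signals with unknown distributions are added with probabilities at most $p<1$. The signal norms are at least $\rho$ times the noise standard deviation and have no prescribed upper bound. For fixed $d$ and $p$ and large $N$, we determine the minimax root mean square relative error, with loss truncated at one, for estimating this standard deviation. For fixed $\rho>0$, it is equivalent to $\frac{4p\rho^2}{(1-p)d}e^{-\rho\sqrt{\log N}}$. Uniformly in $\rho\ge0$, it equals $N^{-\Psi(\rho/\sqrt{\log N})}$ up to logarithmic factors, where $\Psi$ is the value of a planar obstacle problem. One estimator attains this rate without knowing $\rho$ or $p$. For $\rho=r\sqrt{\log N}$, there is a sharp threshold $r_*\in(0.58,2/\pi)$. Below it, root-$N$ estimation is impossible. Above it, one can asymptotically do as well as an oracle that knows which observations contain signals. When the model holds only up to a small total variation error of at least $N^{-1/2}$, the exponent is obtained in closed form.

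**Index Terms**

Noise level estimation, minimum signal to noise ratio, minimax risk, efficiency, robust statistics, obstacle problem, SNR wall.

## I. INTRODUCTION

A receiver often has to measure its noise level on data that also contain signals. It does not know where the signals are or how they are distributed, and they may occupy a fixed fraction of the observations. Pastor and Socheleau [1] proposed to describe this situation by two numbers: an upper bound $p$ on the probabilities of presence and a lower bound $\rho$ on the signal to noise ratio (SNR). They identified the noise standard deviation through a double limit, in which first the sample size $N$ and then $\rho$ tend to infinity. From this they derived a trimmed estimator, the DATE. They left open its consistency, error and efficiency, its robustness to departures from normality, and the relation between estimating the noise and detecting the signals.

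Behind these questions is one that concerns all estimators. How accurately can the noise level be known from $N$ observations at minimum SNR $\rho$, and how large must $\rho$ be for the signals to stop mattering?

Without a minimum SNR, the rate is known for $d=1$. Cai and Jin [2] found logarithmic minimax rates for smooth signal distributions. For a constant fraction of arbitrary signals, the rate is $1/\log N$, by Comminges, Collier, Ndaoud and Tsybakov [3] and Kotekal and Gao [4]. A one-sided location version is solved in [5] with Chebyshev polynomials.

The closest work that uses a separation is by Nguyen, Le, Bariletto and Ho [6]. For Gaussian mixtures whose mixing distribution lies in a fixed compact set and has an isolated atom, they estimate the covariance at rate $\exp(-c\log N/\log\log N)$. They prove a lower bound of the same form for $d=1$. These rates require a fixed upper bound on the signal amplitudes and a fixed gap, and they are sharp only up to the constant in the exponent.

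The present paper answers the question for unbounded signals, in every fixed dimension and for every fixed $p\in(0,1)$. Theorem 1 gives the exact asymptotic error at fixed SNR, constant included. Theorem 2 gives the error at all SNRs up to logarithmic factors, and a sharp threshold for efficient estimation. This threshold is below $0.637\sqrt{\log N}$, a level at which even the best detector mislabels about $N^{0.95}$ observations. Efficient noise estimation therefore does not require reliable detection of the signals.

Several ideas are borrowed. Choosing the largest noise level compatible with the data is the one-sided method of Donoho [7], used for Gaussian noise in [6], [8], [9]. The lower bounds follow the convex duality approach of [10], [11]. That bias can dominate variance in Gaussian deconvolution, and so yield exact constants, is known from [12]. The new step is a reduction of the statistical problem, in both directions, to an extremal problem for subharmonic functions, followed by the analysis of that problem.

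Section II states the main results. Section III constructs the estimators and treats departures from the model. Section IV derives a detection limit for spectrum sensing, and Section V concludes. The longer proofs are in the appendices.

## II. THEORETICAL RESULTS

### A. Preliminary material

Fix $d\ge1$ and $p\in(0,1)$. The observations are $Y_n=\varepsilon_n\Lambda_n+X_n\in\mathbb R^d$ for $1\le n\le N$, where $\varepsilon_n\in\{0,1\}$, $X_n\sim\mathcal N(0,\sigma_0^2I_d)$, and $\sigma_0>0$ is unknown. For $\rho\ge0$, let $\mathcal P(\rho)$ be the set of models in which

(A1) all the $\varepsilon_n$, $\Lambda_n$ and $X_n$ are independent;

(A2) $P[\varepsilon_n=1]\le p$ for every $n$;

(A3) $\|\Lambda_n\|\ge\rho\sigma_0$ almost surely for every $n$.

The signals need not be identically distributed. The minimax error is
$$
\mathcal R_N(\rho)=\inf_{\hat\sigma}\sup_{\mathcal P(\rho)}\Big(\mathbb E\min\{1,(\hat\sigma/\sigma_0-1)^2\}\Big)^{1/2}.\tag{1}
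$$
The loss is truncated because all observations may contain signals with positive probability.

We write $L=\log N$. The vector $Z$ is standard Gaussian in $\mathbb R^d$, and $\phi_v$ is the density of $\sqrt vZ$. Unless stated otherwise, the positive constants $C,c$ depend only on $d$ and $p$. They may change from line to line. Complex numbers are written $z=x+iy$.

Let $E_\rho=\{x\in\mathbb R:|x|\ge\rho\}$ and $W_\rho(t)=\frac14\operatorname{dist}(t,\{0\}\cup E_\rho)^2$. Put $V_\rho(x)=\max_t\{W_\rho(t)-(t-x)^2/2\}$, that is,
$$
V_\rho(x)=\begin{cases}x^2/2,&|x|\le\rho/4,\\ \rho^2/16-(|x|-\rho/2)^2/2,&\rho/4\le|x|\le3\rho/4,\\ (\rho-|x|)_+^2/2,&|x|\ge3\rho/4.\end{cases}\tag{2}
$$
These formulas give two properties.

(P1) We have $0\le V_\rho(x)\le\min\{x^2/2,\rho^2/16\}$ and $|V_\rho'|\le\rho/4$, and $V_\rho'$ is 1-Lipschitz. Also $V_\rho(x)+x^2/2$ is nondecreasing in $|x|$ and in $\rho$.

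(P2) For each $t\ge0$ there is $x\ge t/2$ with $|x-t|\le\rho/4$ and $V_\rho(x)+(x-t)^2/2=W_\rho(t)$. Take $x=t/2$, $(t+\rho)/2$ or $t$ according as $t\le\rho/2$, $\rho/2<t\le\rho$ or $t>\rho$.

Set $Q_\rho(z)=V_\rho(x)+y^2/2$. For $\ell>0$, let $\mathcal H(\ell,\rho)$ be the set of subharmonic functions $h$ on $\mathbb C$ such that $h\le\ell+Q_\rho$ on $\mathbb C$ and $h\le0$ on $E_\rho$. Define
$$
\psi(\ell,\rho)=\sup\{h(0):h\in\mathcal H(\ell,\rho)\},\qquad\Psi(r)=\psi(1/2,r).\tag{3}
$$
The function $\psi$ is nondecreasing in both arguments. For $\lambda,a>0$,
$$
0\le\psi(\ell,\rho)\le\ell,\qquad\psi(\lambda^2\ell,\lambda\rho)=\lambda^2\psi(\ell,\rho),\qquad\psi(\ell+a,\rho)\le\psi(\ell,\rho)+a.\tag{4}
$$
In particular, $e^{-\psi(L/2,\rho)}=N^{-\Psi(\rho/\sqrt L)}$. Finally, let $r_*=\inf\{r:\Psi(r)=1/2\}$ and
$$
\psi_0(\ell,\rho)=\int_0^\rho\big(2\ell-\pi^2t^2/4\big)_+^{1/2}\,dt.\tag{5}
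$$

**Proposition 1:** If $V_\rho$ is replaced by $0$, the supremum in (3) equals $\psi_0(\ell,\rho)$. The function $\Psi$ is continuous and satisfies
$$
\psi_0(1/2,r)\le\Psi(r)\le\psi_0(1/2+r^2/16,r).\tag{6}
$$
In particular $\Psi(r)=r+O(r^3)$ as $r\to0$. Moreover, $0.58<r_*<2/\pi$.

**Proof:** See Appendix A.

### B. The minimax theorems

**Theorem 1:** For every fixed $\rho>0$, as $N\to\infty$,
$$
\mathcal R_N(\rho)=(1+o(1))\,\frac{4p\rho^2}{(1-p)d}\,e^{-\rho\sqrt{\log N}}.\tag{7}
$$

**Theorem 2:** (i) There are $C$ and $N_0$, depending only on $d$ and $p$, such that for all $N\ge N_0$ and all $\rho\ge0$,
$$
L^{-C}N^{-\Psi(\rho/\sqrt L)}\le\mathcal R_N(\rho)\le L^{C}N^{-\Psi(\rho/\sqrt L)}.
$$
The upper bound is attained by an estimator that depends on neither $\rho$ nor $p$.

(ii) Fix $r\ge0$. If $r<r_*$, then $\sqrt N\,\mathcal R_N(r\sqrt L)$ grows at least as a positive power of $N$. If $r>r_*$, then
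$$
\mathcal R_N(r\sqrt L)=\frac{1+o(1)}{\sqrt{2d(1-p)N}},
$$
and this is also the asymptotic minimax error when $\varepsilon_1,\dots,\varepsilon_N$ are observed.

**Proof:** The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The case $r<r_*$ follows from (i).

The lower bounds use independent and identically distributed (iid) signals with finite moments of all orders. They therefore also hold under the finite energy assumption of [1], which prescribes no common bound on the energy. Comparing (7) with [6] shows that the faster rate obtained there depends on the signals being confined to a fixed compact set.

The following heuristic, which is not used in the proofs, explains where (3) comes from. Take $d=1$ and $\sigma_0=1$, and average a statistic $f(Y_n)$. A signal at $x$ contributes $g(x)=f*\phi_1(x)$ to the mean. We require $|g|\le1$ on $E_\rho$, and a variance of $f$ at most $N$ under all admissible signals. The second requirement forces $|g|\le C\sqrt Ne^{Q_\rho}$ in the complex plane, so $\log|g|$ essentially belongs to $\mathcal H(L/2,\rho)$. The sensitivity of the statistic to the noise level is the size of $g$ near $0$, which is what (3) maximizes. The term $V_\rho$ appears because $f$ may be large between $0$ and $\rho$, where few observations fall.

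## III. THE ESTIMATORS

### A. Preliminary results

In this subsection, $L$ is a large parameter, $\kappa=L^{-2}$, $0<\ell\le L$ and $0\le\rho\le2\sqrt L$. We omit the index $\rho$ when it is clear.

We use the maximum principle in the following form. A subharmonic function that is bounded above on an open subset of a horizontal strip, and has nonpositive upper limit at each finite boundary point, is nonpositive.

Let $S(z)=\sqrt{\rho^2-z^2}$ with $\operatorname{Re}S\ge0$. Its real part vanishes on $E_\rho$ and is harmonic elsewhere. The identities $2(\operatorname{Re}S)^2=|\rho^2-z^2|+\rho^2-x^2+y^2$ and $|\rho^2-z^2|^2=(|z|^2-\rho^2)^2+4\rho^2y^2$ give
$$
y^2\le(\operatorname{Re}S)^2\le y^2+\min\{\rho^2,\ (\rho^2-x^2)_++\rho|y|\}.\tag{8}
$$

**Lemma 1:** Let $h\in\mathcal H(\ell,\rho)$.

(i) If $\operatorname{dist}(z,E_\rho)\le\omega\sqrt L$ with $\omega\le1$, then $h(z)\le5\sqrt\omega L$. In particular, $h\le5L^{-1/4}$ within distance $\kappa$ of $E_\rho$.

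(ii) If $|z|\le\kappa$, then $h(z)\le\psi(\ell,\rho)+2$.

**Proof:** (i) Let $A=\sqrt{3L}$. On $|y|=A$ we have $h\le3L\le A\operatorname{Re}S$, and on $E_\rho$ we have $h\le0=A\operatorname{Re}S$. Hence $h\le A\operatorname{Re}S$ for $|y|\le A$. At the given point, (8) yields $(\operatorname{Re}S)^2\le7\omega L$.

(ii) For $|z_0|\le\kappa$, (P1) gives $Q(z+z_0)\le(1+\kappa)Q(z)+1$. Together with (i), this puts $(h(\cdot+z_0)-1)/(1+\kappa)$ in $\mathcal H(\ell,\rho)$. Evaluate it at $0$. ∎

A *profile* is an even entire function $g$ that is real on $\mathbb R$. It defines an entire function $u(w)=g(\zeta)$ on $\mathbb C^d$, where $\zeta^2=w\cdot w=\sum_jw_j^2$. Let $w=x+iy$ with $x,y\in\mathbb R^d$, and $\zeta=a+ib$. Then $a^2-b^2=\|x\|^2-\|y\|^2$ and $a^2+b^2\le\|x\|^2+\|y\|^2$. With (P1), this gives
$$
\|x\|^2-\|y\|^2\le a^2\le\|x\|^2,\qquad|b|\le\|y\|,\qquad Q(\zeta)\le V(\|x\|)+\|y\|^2/2.\tag{9}
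$$
For $\tau<0$, we write $\sqrt\tau=i\sqrt{|\tau|}$.

**Lemma 2:** Let $g$ be a profile with $\log|g|\in\mathcal H(\ell,\rho)$. Let $|\tau|\le L^{-6}$ and $\psi=\psi(\ell,\rho)$.

(i) We have $|g''(0)|\le CL^4e^\psi$ and
$$
\Big|\mathbb Eu(\sqrt\tau Z)-g(0)-\tfrac d2g''(0)\tau\Big|\le CL^8\tau^2e^\psi+e^{-2L}.
$$

(ii) If $\|x\|\ge\rho(1-L^{-6})$, then $|\mathbb Eu(x+\sqrt\tau Z)|\le1+CL^{-1/4}$.

**Proof:** Lemma 1(ii) and Cauchy's estimates give the bound on $g''(0)$. They also give $|g(z)-g(0)-g''(0)z^2/2|\le CL^8e^\psi|z|^4$ for $|z|\le\kappa/4$.

By (9), $|u(x+\sqrt\tau Z)|\le e^{2L+\|Z\|^2/4}$ for every $x$. The event $\|Z\|>L/4$ thus contributes at most $e^{-cL^2}$ to the expectations of $u$ and of its Taylor polynomial.

On the complementary event, $\sqrt{|\tau|}\,\|Z\|\le\kappa/4$. The Taylor bound then proves (i). In (ii), by (9), the argument $\zeta$ of $g$ lies within $\kappa$ of $E_\rho$, and Lemma 1(i) applies. ∎

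The next lemma turns a profile into a statistic.

**Lemma 3:** Let $g$ be a profile with $|g|\le Me^{(1-\alpha)Q}$, where $0<\alpha<1$. Its *kernel* $f(t)=\mathbb Eu(t+iZ)$ is real and radial, and has the following properties.

(i) $\mathbb Ef(x+\sqrt{1+\tau}Z)=\mathbb Eu(x+\sqrt\tau Z)$ for all $x\in\mathbb R^d$ and $\tau>-1$.

(ii) $|f(t)|\le M\alpha^{-d/2}e^{W(\|t\|)}$.

(iii) If $|g(z)|\le M(1+|z|^2)^{-1}e^{(1-\alpha)Q(z)}$, then
$$
|f(t)|+\|\nabla f(t)\|\le CM(1+\rho)\alpha^{-(d+3)/2}(1+\|t\|^2)^{-1}e^{W(\|t\|)}.
$$

**Proof:** All the expectations converge absolutely by (9). Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one. By the mean value property, adding an independent multiple of it to the argument of $u$ does not change the expectation. Now $\sqrt{1+\tau}Z'+iZ$ has the law of $\sqrt\tau Z$ plus such a multiple, which proves (i).

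Shifting the contour in each coordinate gives, for all $x,t\in\mathbb R^d$,
$$
f(t)=e^{\|x-t\|^2/2}\,\mathbb E\big[u(x+iZ)e^{i(x-t)\cdot Z}\big].\tag{10}
$$
Choose $x$ in the direction of $t$, with norm given by (P2). Then (9) proves (ii). For (iii), differentiate (10) in $t$ with $x$ fixed, and use $1+\|x\|^2\le(1+|\zeta|^2)(1+\|Z\|^2)$ and $\|x\|\ge\|t\|/2$. ∎

The weight $e^W$ has a small second moment. For a model in $\mathcal P(\rho)$ and any $\sigma>0$ with $|\sigma_0^2/\sigma^2-1|\le1/L$,
$$
\mathbb Ee^{2W(\|Y_n\|/\sigma)}\le CL^{d/2}.\tag{11}
$$
Indeed, if $\|x\|\in\{0\}\cup E_\rho$, then $2W(\|t\|)\le\|t-x\|^2/2$. Since $W(\|t\|)=0$ for $\|t\|\ge\rho$, the expectation is at most $1+C\rho^d$ when $\sigma=\sigma_0$. The change of scale alters $W$ by at most $C\rho^2/L$.

The last lemma turns a subharmonic function into a profile. It uses the following special case of Ohsawa's extension theorem [13]. There is an absolute constant $C$ such that, for every subharmonic $\varphi$ on $\mathbb C$ with $\varphi(0)>-\infty$, some entire function $F$ satisfies
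$$
F(0)=e^{\varphi(0)/2},\qquad\int_{\mathbb C}|F|^2e^{-\varphi}(1+|z|^2)^{-2}\,dx\,dy\le C.
$$

**Lemma 4:** Let $h\in\mathcal H(\ell,\rho)$ with $h(0)>-\infty$. Let $1/L\le\alpha\le1/4$ and $\theta=1-2\alpha$. There is a profile $G$, nonnegative on $\mathbb R$, with $G(0)=e^{\theta h(0)}$, $G(x)\le CL^{12}(1+x^2)^{-2}$ on $E_\rho$, and
$$
|G(z)|\le C\min\{(1+|z|^2)^2,\ L^8(1+|z|^2)^{-2}\}\,e^{\theta\ell+(1-\alpha)Q(z)}.
$$

**Proof:** Take $F$ as above for $\varphi=\theta h$. Let $a$ be the affine function tangent to $Q$ at $z$. Then $Q\le a+1/2$ on the unit disc about $z$, and $|F|^2e^{-\theta a}$ is subharmonic. Averaging over this disc gives
$$
|F(z)|^2\le C(1+|z|^2)^2e^{\theta(\ell+Q(z))}.
$$
Averaging $|F|^2$ over a disc of radius $\kappa$ and using Lemma 1(i) gives $|F(x)|^2\le CL^4(1+x^2)^2$ on $E_\rho$.

Replace $F$ by the mean of $F(\pm z)$ and $\overline{F(\pm\bar z)}$. This is a profile with the same bounds and the same value at $0$. Set $G(z)=F(z)^2\big(\frac{\sin(z/L)}{z/L}\big)^8$. The last factor has modulus at most $Ce^{8|y|/L}(1+|z|^2/L^2)^{-4}$, and $8|y|/L\le\alpha Q(z)+32$. ∎

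### B. The upper estimate and its correction

For probability measures on $[0,\infty)$, put $D(P,P')=\sup_I|\sqrt{P(I)}-\sqrt{P'(I)}|$, where $I$ ranges over intervals. Let $P_N$ be the empirical distribution of $\|Y_1\|,\dots,\|Y_N\|$.

**The upper estimate.** Call $\sigma>0$ *compatible* if there is a random vector $\Lambda$, independent of $Z$, such that
$$
D\big(P_N,\ \text{law of }\|\Lambda+\sigma Z\|\big)<4\sqrt{L/N}.\tag{12}
$$
The estimate $\bar\sigma_N$ is the supremum of the compatible values, or $0$ if there are none.

Any value below a compatible one is compatible, since Gaussian noise can be absorbed into $\Lambda$. The inequality is strict, so countably many laws of $\Lambda$ suffice and $\bar\sigma_N$ is measurable.

**Proposition 2:** For $N\ge N_0(d,p)$, every $\rho\ge0$ and every model in $\mathcal P(\rho)$, with probability at least $1-2N^{-2}$,
$$
0\le\min\{1,\ \bar\sigma_N/\sigma_0-1\}\le L^CN^{-\Psi(\rho/\sqrt L)}.
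$$

**Proof:** See Appendix B-A.

The exact constants require one correction step. Fix a smooth even probability density $\chi$ supported in the unit ball of $\mathbb R^d$. Following the Fourier estimator of the null proportion in [14], set
$$
k(t)=\int\chi(\omega)\,e^{L\|\omega\|^2/8}\cos\big(\sqrt L\,\omega\cdot t/2\big)\,d\omega.
$$

**The corrected estimate.**

**Input:** the observations, and a profile $g$ with kernel $f$, such that $g(0)=0$ and $g''(0)>0$.

1) **[Pilot]** Compute $\tilde\sigma=\bar\sigma_m$ from the first $m=\lfloor N/L\rfloor$ observations.

2) **[Averages]** Let $\hat q$ and $\bar f$ be the means of $k(Y_n/\tilde\sigma)$ and $f(Y_n/\tilde\sigma)$ over $n>m$.

**Output:** the following value, or $1$ if it is undefined:
$$
\hat\sigma_N=\tilde\sigma\Big(1+\frac{\bar f}{d\,g''(0)\,\hat q}\Big).\tag{13}
$$

The profile that attains Theorem 1 is explicit. With $T=\sqrt{L-(d+1)\log L}$, it is
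$$
g(z)=\frac{A(z)-A(0)-A''(0)z^2/2}{2z^2},\qquad A=(\rho-S)^2e^{TS}+(\rho+S)^2e^{-TS}.\tag{14}
$$
This is the ideal Dolph–Chebyshev pattern $\cosh(TS)$ of van der Maas [15], modified to have a double zero at the origin.

**Remark 1: Comparison with the DATE.** Suppose that the observations are noise only. Let $\lambda=\mathbb E\|Z\|$, and let $M(t)$ be the mean of the observed norms not exceeding $t$. The DATE tuned with $\rho$ returns one of two values [1]. The first is the mean of about the smallest half of the norms divided by $\lambda$, which stays below $\sigma_0$ by a constant factor. The second is a solution of $\lambda\sigma=M(\sigma\xi(\rho))$, where $\xi(\rho)\sim\rho/2$ as $\rho\to\infty$.

Since $M$ is nondecreasing and $M(\infty)\to\lambda\sigma_0$, such a solution is at most $M((1+o(1))\sigma_0\xi(\rho))/\lambda$. The DATE is therefore inconsistent for fixed $\rho$. For $\rho=r\sqrt L$ with $0<r<2$, the Gaussian tail shows that its relative error is at least $N^{-r^2/8+o(1)}$ in probability. At $r=2/\pi$ this exceeds $N^{-0.051}$, whereas the minimax error is of order $N^{-1/2}$.

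**Remark 2: Estimation versus detection.** Even for a known signal of norm $r\sqrt L\,\sigma_0$ present with probability $p$, the Bayes detector mislabels $N^{1-r^2/8+o(1)}$ observations on average. For $r_*<r<2$ this is far more than $\sqrt N$. By Theorem 2(ii), revealing all the labels nevertheless does not improve the asymptotic minimax error.

### C. Discussion on robustness

Suppose now that the $Y_n$ are independent, but that the law of each is only within total variation distance $\eta$ of its law under some model in $\mathcal P(\rho)$. This covers gross errors occurring with probability $\eta$, and small departures of the noise from normality. Let $\mathcal R_N(\rho,\eta)$ be the minimax error (1) over this larger class.

**Theorem 3:** There are $C,\eta_0>0$, depending only on $d$ and $p$, such that for $0<\eta\le\eta_0$, $N\ge\eta^{-2}$ and $\rho\ge0$,
$$
\left|\log\frac1{\mathcal R_N(\rho,\eta)}-\int_0^\rho\Big(2\log\frac1\eta-\frac{\pi^2t^2}4\Big)_+^{1/2}dt\right|\le C\log\log\frac1\eta.
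$$

**Proof:** See Appendix D.

In particular, on the usual shrinking neighbourhoods $\eta=N^{-1/2}$, the error at $\rho=r\sqrt L$ is $N^{-1/2+o(1)}$ if and only if $r\ge2/\pi$. Since $r_*<2/\pi$, robustness strictly increases the SNR that is needed.

## IV. APPLICATION TO SPECTRUM SENSING

Uncertainty about the noise power prevents an energy detector from finding weak transmissions, however long it integrates. This is the SNR wall of Tandra and Sahai [16]. The results above locate the wall when the noise power is calibrated on cells that are themselves partly occupied.

Suppose that the power $v$ per real coordinate of a channel under test is known exactly. We must decide between $v=\sigma_0^2$ and $v\ge(1+\gamma)\sigma_0^2$. The only other data are $N$ reference cells following a model in $\mathcal P(\rho)$. Put
$$
\gamma_N^*=\frac{16p\rho^2}{(1-p)d}\,e^{-\rho\sqrt{\log N}}.
$$

**Corollary 1:** Fix $\rho>0$ and $a>0$, and let $\gamma=a\gamma_N^*$. As $N\to\infty$, the smallest achievable sum of the worst-case false alarm and miss probabilities tends to $0$ if $a>1$, and to $1$ if $a<1$.

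**Proof:** By Appendix B-C, $|\hat\sigma_N^2/\sigma_0^2-1|\le(1/2+o(1))\gamma_N^*$ with probability tending to one uniformly. For $a>1$, it therefore suffices to compare $v/\hat\sigma_N^2$ with $1+\gamma/2$.

For $a<1$, Appendix C-C gives two models with noise variances $1$ and $1-\gamma$ whose sample laws are at total variation distance $o(1)$. With $v=1$, the first satisfies the null hypothesis and the second satisfies the alternative. ∎

## V. CONCLUSION AND PERSPECTIVES

For fixed $d$ and $p$, any positive minimum SNR makes the error of noise level estimation decrease as $e^{-\rho\sqrt{\log N}}$, with an explicit constant and an explicit optimal estimator. As the SNR grows, the error is governed by the obstacle problem (3). Beyond $r_*\sqrt{\log N}$, not knowing where the signals are costs nothing asymptotically.

Several points remain open. The threshold $r_*$ is characterized exactly and confined to $(0.58,0.637)$, but we have no closed form for it. The efficient profile comes from an existence theorem, and an explicit one would be useful. The results are asymptotic, and no claim is made about performance at moderate $N$. Finally, the proofs do not cover a dimension that grows with $N$ or noise with unknown correlation.

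## APPENDIX A
## PROOF OF PROPOSITION 1

### A. The problem with $V=0$

Write $\ell=a^2/2$ and $c=\pi\rho/2$. The case $\rho=0$ is trivial, and the case $c>a$ follows from $c=a$ by monotonicity. Assume $0<c\le a$ and put $b=\sqrt{a^2-c^2}$. On the first quadrant, define
$$
z(\xi)=\frac{2\xi}\pi\arctan\frac c{\sqrt{\xi^2+b^2}}.
$$
With $v=\sqrt{|t^2-b^2|}$, the boundary values are as follows.

- For real $\xi$, $z$ increases from $0$ to $\rho$.
- For $\xi=it$ with $0<t<b$, $z=\frac{2it}\pi\arctan(c/v)$ moves monotonically from $0$ to $ib$.
- For $b<t<a$, $z=it+\frac{2t}\pi\operatorname{artanh}(v/c)$ traces an increasing graph $\Gamma$ over $(0,\infty)$.
- For $t>a$, $z=\frac{2t}\pi\operatorname{artanh}(c/v)$ decreases from $\infty$ to $\rho$.

Near $ia$, $z=-\frac a\pi\log(\xi-ia)+O(1)$. Near infinity, $\rho-z\sim\rho(b^2/2+c^2/3)\xi^{-2}$. Thus $\operatorname{Im}z$ is bounded, and $\operatorname{Re}z\ge0$ by the minimum principle. The function $1/(1+z)$ is continuous on the closed quadrant and injective on its boundary. By the argument principle, $z$ maps the quadrant conformally onto the part $\Omega$ of the first quadrant below $\Gamma$.

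Define a harmonic function $h$ on $\Omega$ by $h_x-ih_y=-\xi(z)$. It is continuous up to the boundary, because $\xi=O(|z-\rho|^{-1/2})$ near $\rho$. It is constant on $[\rho,\infty)$, and we take this constant to be $0$. Since $h_x\le0\le h_y$, we have $h\ge0$.

On $\Gamma$ we have $h_x=0$ and $h_y=y$, so $h-y^2/2$ is constant there. As $x\to\infty$ in $\Omega$, $\xi\to ia$ and $h-ay\to0$. The constant is therefore $\ell$.

The harmonic function $h_y-y=\operatorname{Im}(\xi-z)$ is bounded below and has nonnegative boundary values, so it is nonnegative. Integrating downwards from $\Gamma$ gives $h\le\ell+y^2/2$ in $\Omega$.

Extend $h$ by $\ell+y^2/2$ above $\Gamma$, and then by reflection in both axes. Off $E_\rho$, the extension is $C^1$ with Laplacian piecewise equal to $0$ or $1$. On $E_\rho$ it attains its minimum $0$. It is therefore subharmonic and satisfies both constraints.

Any competitor is at most $h$ on $E_\rho$ and on the four copies of $\Gamma$. By the maximum principle, it is at most $h$ at $0$. Finally, the substitution $s=\sqrt{\xi^2+b^2}$ gives
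$$
h(0)=\int_0^\infty(\rho-z(\xi))\,d\xi=\frac{a^2\arcsin(c/a)+bc}\pi=\psi_0(\ell,\rho).
$$

### B. Consequences for $\Psi$

The bounds (6) follow from $0\le V_r\le r^2/16$. For $\lambda\ge1$, (4) gives $\Psi(r)\le\Psi(\lambda r)\le\lambda^2\Psi(r)$. With (6), this proves continuity. At $r=0.58$, the right side of (6) is $0.4993\ldots$, so $r_*>0.58$.

Now take $\ell=1/2$ and $\rho=2/\pi$, and let $h$ be the function just constructed. Then $h(0)=1/2$, and $\Delta h=1$ for $|y|>1$.

Let $m(x)=\big((|x|-\rho/4)(3\rho/4-|x|)\big)_+^3$. Let $n$ be smooth with $0\le n\le1$, equal to $0$ for $|x|\le\rho/3$ and to $1$ for $|x|\ge2\rho/3$. Since $m$ is convex near the ends of its support, $m''+A^2m\ge|n''|$ for large $A$. Let $\beta$ be smooth, compactly supported and equal to $1$ on $[-2,2]$. Set
$$
k(z)=\beta(y)\cosh(Ay)\,m(x)-n(x).
$$
Then $\Delta k$ is bounded, and it is nonnegative for $|y|<2$. Also $k(0)=0$, and $k=-1$ on $E_\rho$.

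For small $\alpha>0$, the function $h+\alpha k$ is thus subharmonic. Moreover $\alpha k\le V_\rho$, because $V_\rho\ge\rho^2/32$ on the support of $m$. Hence $h+\alpha k+\alpha$ belongs to $\mathcal H(1/2+\alpha,\rho)$ and equals $1/2+\alpha$ at $0$. By (4), $\Psi(\rho/\sqrt{1+2\alpha})=1/2$, so $r_*<2/\pi$. ∎

## APPENDIX B
## PROOF OF THE UPPER BOUNDS

### A. Proposition 2 and Theorem 2(i)

The classes $\mathcal P(\rho)$ decrease with $\rho$ and $\Psi(1)=1/2$, so we may assume $\rho\le\sqrt L$.

Let $\bar P$ be the average of the laws of the $\|Y_n\|$. Chernoff's bound and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give, for each interval $I$,
$$
P\Big[\big|\sqrt{P_N(I)}-\sqrt{\bar P(I)}\big|>t\Big]\le2e^{-Nt^2}.
$$
Divide $[0,\infty)$ into $N$ intervals of $\bar P$-mass $1/N$. Apply the bound with $t=2\sqrt{L/N}$ to all unions of consecutive ones. Every interval lies between two such unions whose masses differ by at most $2/N$. Hence $D(P_N,\bar P)<4\sqrt{L/N}$ with probability at least $1-2N^{-2}$. We work on this event, on which $\bar\sigma_N\ge\sigma_0$.

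Put $\psi=\psi(L/2,\rho)$. Apply Lemma 4 with $\ell=L/2$, $\alpha=1/L$ and $h(0)\ge\psi-1$. For small $c$, the profile $g=cL^{-12}z^2G$ is nonnegative on $\mathbb R$ and at most $1$ on $E_\rho$. It also satisfies
$$
g(0)=0,\qquad g''(0)\ge c'L^{-12}e^\psi,\qquad|g(z)|\le\sqrt N(1+|z|^2)^{-1}e^{(1-1/L)Q(z)}.
$$
Regard its kernel as a function of the norm. Lemma 3(iii) gives
$$
|f(t)|+|f'(t)|\le L^C\sqrt N(1+t^2)^{-1}e^{W(t)}.
$$

Let $\delta=L^Ke^{-\psi}$, where $K$ is a large constant. If $\delta>L^{-21}$, the proposition is trivial. Otherwise, suppose that $\sigma_0/\sqrt{1-\delta}$ is compatible, and rescale so that it equals $1$. Then the law $P'$ of some $\|\Lambda+Z\|$ satisfies $D(\bar P,P')\le8\sqrt{L/N}$. Lemma 3(i), and Lemma 2 with $\tau=-\delta$, give
$$
\int f\,dP'=\mathbb Eg(\|\Lambda\|)\ge0,\qquad\int f\,d\bar P\le2-cL^{K-12}.\tag{15}
$$

We now bound the difference between these integrals. On each cell $J=[j/L,(j+1)/L)$, the function $W$ varies by at most $1$. Integration by parts gives
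$$
\Big|\int_Jf\,d(\bar P-P')\Big|\le C\sup_J(|f|+|f'|)\Big(\sqrt{\bar P(J)L/N}+L/N\Big).
$$
By (11), $\sqrt{\bar P(J)}\sup_Je^W\le L^C$. Also $e^W\le N^{1/16}$. Summing over the cells yields
$$
\Big|\int f\,d(\bar P-P')\Big|\le L^C,\tag{16}
$$
with $C$ independent of $K$. For large $K$, this contradicts (15). Thus $\bar\sigma_N\le\sigma_0/\sqrt{1-\delta}$. This proves Proposition 2 and the upper bound in Theorem 2(i). ∎

### B. The correction step

Assume that $\rho$ is either fixed and positive, or equal to $r\sqrt L$ with $r\in(r_*,1)$ fixed. In the rest of this appendix, constants may depend on this fixed value. Put $e_N=N^{-\Psi(\rho/\sqrt L)}$. It is at least $N^{-1/2}$, and it tends to zero faster than any power of $1/L$.

Let $\tau=\sigma_0^2/\tilde\sigma^2-1$. By Proposition 2 and (4), there is $K$ such that $|\tau|\le L^Ke_N$ except with probability $2m^{-2}=o(1/N)$. We condition on such a pilot. Let $q\ge1-p$ be the mean of $P[\varepsilon_n=0]$ over $n>m$.

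With $\hat\chi$ the Fourier transform of $\chi$, we have $|k|\le N^{1/8}$ and
$$
\mathbb Ek(x+\sqrt{1+\tau}Z)=\hat\chi(\sqrt Lx/2)+O(L|\tau|).
$$
Here $\hat\chi(0)=1$ and $\hat\chi$ decreases faster than any power. Hoeffding's inequality therefore gives $|\hat q-q|\le L^{-K-1}$ except with probability $N^{-2}$. Expanding (13), we obtain, outside an event of probability $o(1/N)$,
$$
\Big|\frac{\hat\sigma_N}{\sigma_0}-1\Big|\le(1+o(1))\frac{|\Xi|}{q\,d\,g''(0)}+o(e_N),\qquad\Xi=\bar f-\tfrac12q\,d\,g''(0)\,\tau.\tag{17}
$$
The remainders are uniform over $\mathcal P(\rho)$. The exceptional event contributes $o(e_N)$ to the error (1). It remains to bound the conditional mean and variance of $\Xi$.

### C. Theorem 1

The function $A$ in (14) is even in $S$, so it is a profile, and so is $g$. Clearly $g(0)=0$.

Since $(\rho-S)(\rho+S)=z^2$, the first term of $A$ has leading Taylor term $z^4e^{\rho T}/(4\rho^2)$. The Taylor coefficients of the second term up to order four are $O(T^2e^{-\rho T})$. As $T=\sqrt L+o(1)$,
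$$
g''(0)=(1+o(1))\frac{e^{\rho\sqrt L}}{4\rho^2}.
$$

On $E_\rho$, $S$ is imaginary and $|\rho\pm S|^2=x^2$, so $|g|\le1+o(1)$. Dividing $g$ by this factor does not change (13), so we may assume $|g|\le1$ on $E_\rho$.

By (8) for $|z|\ge1$, and by the maximum principle for $|z|\le1$,
$$
|g(z)|\le Ce^{T^2/2}e^{(1-1/L)y^2/2}.
$$
Here we used $T\sqrt{\rho^2+y^2}\le\frac{T^2}{2(1-1/L)}+\frac{(1-1/L)(\rho^2+y^2)}2$. Hence $\log|g|\in\mathcal H(L/2,\rho)$, and Lemma 3(ii) gives $|f|\le C\sqrt{N/L}$. The variance of $\Xi$ is therefore $O(1/L)$.

Lemmas 2 and 3(i) give
$$
|\mathbb E\Xi|\le p(1+o(1))+CL^8\tau^2/e_N+N^{-2}=p+o(1).
$$
By Proposition 1, $e_N\sim e^{-\rho\sqrt L}$. Thus (17) proves the upper bound in (7). By Chebyshev's inequality, the same bound holds for $|\hat\sigma_N/\sigma_0-1|$ with probability tending to one. ∎

### D. Theorem 2(ii)

By monotonicity, it suffices to treat $\rho=r\sqrt L$ with $r_*<r<1$.

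*Construction of the profile.* Choose $r_*<r_1<r_2<r$ with $r_2^2<2r_1^2$. Put $\rho_2=r_2\sqrt L$ and $\ell=(r_2/r_1)^2L/2$. By (4), $\psi(\ell,\rho_2)=\ell$. Fix small $\alpha,c_0>0$ with $(1-2\alpha)\ell\ge(1/2+2c_0)L$.

Apply Lemma 4 with $h(0)\ge\ell-1$, and normalize so that $G(0)=1$. Then
$$
|G(z)|\le C\min\{(1+|z|^2)^2,L^8(1+|z|^2)^{-2}\}\,e^{(1-\alpha)Q_{\rho_2}(z)},\tag{18}
$$
and $G(x)\le CL^{12}N^{-1/2-2c_0}(1+x^2)^{-2}$ on $E_{\rho_2}$.

Fix $\gamma>0$. The sequences $(\lambda^{2j}(1+\alpha/2)^{-j})_{j\ge0}$, for $\lambda\in[r_2/r,1]$, span a dense subspace of the sequences tending to zero. Indeed, a summable sequence annihilating them all gives a power series that vanishes on an interval. There are therefore finitely many real $c_i$ and $\lambda_i\in[r_2/r,1]$, independent of $N$, with
$$
\sum_ic_i=1,\qquad\Big|\sum_ic_i\lambda_i^{2j}\Big|\le\gamma(1+\alpha/2)^j\quad(j\ge1).
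$$
Take $g(z)=z^2\sum_ic_iG(\lambda_iz)$, so that $g(0)=0$ and $g''(0)=2$. We have $Q_{\rho_2}(\lambda_iz)\le Q_\rho(z)$ and $\lambda_iE_\rho\subset E_{\rho_2}$. For large $N$, it follows that
$$
|g|\le L^9e^{(1-\alpha)Q_\rho}\ \text{ on }\mathbb C,\qquad|g|\le B:=N^{-1/2-c_0}\ \text{ on }E_\rho.\tag{19}
$$

*Bias.* By (19), $\log|g/B|\in\mathcal H(\ell',\rho)$ with $\ell'=\log(L^9/B)\le L$. Lemmas 2 and 3(i) give $|\mathbb E\Xi|\le CB+CL^{17}\tau^2=o(N^{-1/2})$.

*Second moment under noise alone.* By (18), $Q(z)\le|z|^2/2$ and Cauchy's estimates, the coefficient of $z^{2j}$ in $G$ has modulus at most $Cj^3((1-\alpha)/2)^j/j!$ for $j\ge1$. Hence
$$
|g(z)-z^2|\le C\gamma\,e^{(1-\alpha/4)|z|^2/2},
$$
with $C$ independent of $\gamma$ and $N$. The kernel of $z^2$ is $\|t\|^2-d$, and (10) holds for it too. Using (10) with $x=t/2$ gives
$$
|f(t)-(\|t\|^2-d)|\le C\gamma\,e^{(1/4-\alpha/32)\|t\|^2}.
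$$
Therefore $\big(\mathbb Ef(\sqrt{1+\tau}Z)^2\big)^{1/2}\le\sqrt{2d}+C\gamma+o(1)$.

*Second moment under a signal.* Lemma 1(i), applied to $\log|g/B|$, gives $|g|\le N^{-1/4}$ within distance $\sqrt L/400$ of $E_\rho$.

Let $x,y\in\mathbb R^d$ with $\|x\|\ge\rho/8$. If both $\rho-\|x\|$ and $\|y\|$ are at most $\sqrt L/1200$, then $|u(x+iy)|\le N^{-1/4}$ by (9). Otherwise $V(\|x\|)+\|y\|^2/2\ge cL$, and we use (19). In both cases,
$$
|u(x+iy)|\le N^{-c}\exp\big\{(1-\alpha/2)(V(\|x\|)+\|y\|^2/2)\big\}.
$$
By (10) and (P2), $|f(t)|\le CN^{-c}e^{W(\|t\|)}$ for $\|t\|\ge\rho/4$. By (11), this region contributes $o(1)$ to the second moment.

For $\|t\|<\rho/4$, Lemma 3(ii) gives $f(t)^2\le CL^{18}e^{\rho^2/32}$. When a signal is present, $Y_n/\tilde\sigma$ falls in this ball with probability at most $e^{-\rho^2/4}$. The second moment under a signal is thus $o(1)$.

*Conclusion.* We have shown that $N\,\mathbb E\Xi^2\le q(\sqrt{2d}+C\gamma)^2+o(1)$. By (17),
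$$
\limsup_{N\to\infty}\sqrt N\,\mathcal R_N(r\sqrt L)\le\frac{\sqrt{2d}+C\gamma}{2d\sqrt{1-p}}.
$$
Let $\gamma\to0$. ∎

## APPENDIX C
## PROOF OF THE LOWER BOUNDS

### A. An alternative

Let $\rho\le\sqrt L$, $\rho'=\rho+\kappa$ and $\ell'=L/2+\log L$.

**Lemma 5:** For large $N$ and $0<\delta\le L^{-6}$, one of the following holds.

(a) There are two iid models in $\mathcal P(\rho)$, with noise variances $1$ and $1-\delta$, whose $N$-sample laws are at total variation distance at most $2L^{-1/2}$.

(b) There is a profile $g$ with $\log|g|\in\mathcal H(\ell',\rho')$, $|g(0)|\le C$ and
$$
\mathbb Eu(i\sqrt\delta Z)-g(0)=\frac{2p}{1-p}.
$$

**Proof:** Consider the convex set of pairs of densities
$$
P_0=(1-|\nu_0|)\phi_1+\nu_0*\phi_1,\qquad P_1=(1-|\nu_1|)\phi_{1-\delta}+\nu_1*\phi_1.
$$
Here $\nu_0,\nu_1$ are finitely supported nonnegative measures on $\{\|x\|\ge\rho'\}$, with masses $|\nu_i|\le p$. Pointwise maximization gives
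$$
\int\frac{(P_1-P_0)^2}{P_0+P_1}=\max_{|f|\le1}\Phi,\qquad\Phi=\int\big[2f(P_1-P_0)-f^2(P_0+P_1)\big].
$$

Suppose first that this quantity is less than $1/(NL)$ for some pair. It bounds the squared Hellinger distance, so the $N$-fold products are at total variation distance at most $L^{-1/2}$.

The density $P_0$ comes from a model in $\mathcal P(\rho)$ with noise variance $1$. The density $P_1$ corresponds to noise variance $1-\delta$ and signals $x+\sqrt\delta Z$ with $\|x\|\ge\rho'$. Such a signal has norm below $\rho$ with probability at most $P[\|Z\|>L]\le N^{-2}$. Replacing it by $x$ in that case gives (a).

Otherwise, we use Sion's minimax theorem [17]. The function $\Phi$ is affine and $L^1$-continuous in the pair. It is concave and weak\* upper semicontinuous in $f$ on the weak\* compact unit ball of $L^\infty$. Hence a single $f$ satisfies $\Phi\ge1/(NL)$ for all pairs. By concavity, we may average it over orthogonal transformations and take it radial.

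Put $U=f*\phi_1$, $U_2=f^2*\phi_1$ and $b=\int f(\phi_{1-\delta}-\phi_1)$. Let $\|x\|,\|x'\|\ge\rho'$, and let $\delta_x$ denote a point mass.

- The pair $(\nu_0,\nu_1)=(0,0)$ gives $2b\ge1/(NL)+U_2(0)$.
- The pairs $(p\delta_x,p\delta_{x'})$ give $U_2(x)\le Cb$ and $|U(x)-U(x')|\le(1-p)b/p$.
- The pairs $(p\delta_x,0)$ and $(0,p\delta_x)$ give $|U(x)-U(0)|\le b/p$.

Let $a$ be the midpoint of the range of $U$ on $\{\|x\|\ge\rho'\}$, so that $|a|\le C\sqrt b$. The function $U$ is entire. With $e_1$ the first basis vector, define
$$
g(z)=\frac{2p}{(1-p)b}\big(U(ze_1)-a\big).
$$
This profile satisfies $|g|\le1$ on $E_{\rho'}$ and $|g(0)|\le C$. The identity in (b) follows from $\mathbb E\phi_1(t-i\sqrt\delta Z)=\phi_{1-\delta}(t)$.

It remains to bound the growth of $g$. For $z=x+iy$,
$$
|U(ze_1)|\le e^{y^2/2}\int|f(t)|\,\phi_1(t-xe_1)\,dt.
$$
If $|x|\ge\rho'$, the integral is at most $U_2(xe_1)^{1/2}\le C\sqrt b$. If $0\le x\le\rho'$, apply the Cauchy–Schwarz inequality with weight $\phi_1(t)+\phi_1(t-\rho'e_1)$. The square of the integral is then at most
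$$
Cb\int_{\mathbb R}e^{H(s)}\,ds,\qquad H(s)=\tfrac12\min\{s^2,(s-\rho')^2\}-(s-x)^2.
$$
Here $H\le2V_{\rho'}(x)$ and $H(s)+s^2/2$ is concave, so $\int e^H\le\sqrt{2\pi}\,e^{2V_{\rho'}(x)}$. Therefore
$$
|g|\le Cb^{-1/2}e^{Q_{\rho'}}\le C\sqrt{NL}\,e^{Q_{\rho'}},
$$
which proves (b). ∎

Under (a), the two truncated losses of any estimate add up to at least $(1-\sqrt{1-\delta})^2/2\ge\delta^2/8$. Hence (a) implies
$$
\mathcal R_N(\rho)\ge(1-o(1))\,\delta/4.\tag{20}
$$

Put $\psi'=\psi(\ell',\rho')$. We have $W_{\rho'}\le W_\rho+\kappa\rho'/4$, so $Q_{\rho'}\le Q_\rho+1$. By Lemma 1(i), every $h\in\mathcal H(\ell',\rho')$ is at most $1$ on $E_\rho$. It follows that
$$
\psi'\le\psi(L/2,\rho)+1+\log L.\tag{21}
$$

### B. Theorem 2

For $\rho\le\sqrt L$, take $\delta=L^{-6}e^{-\psi'}$. By Lemma 2(i), the left side of the identity in (b) would tend to zero. So (a) holds, and (20) and (21) give the lower bound in (i).

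For arbitrary $\rho$, let $\sigma_0^2\in[1/2,3/2]$, $P[\varepsilon_n=1]=p$ and $\Lambda_n\sim\mathcal N(x_0,(2-\sigma_0^2)I_d)$. Conditioning the signals to satisfy (A3) changes the sample law by an amount that tends to zero in total variation as $\|x_0\|\to\infty$, uniformly in $\sigma_0$. Since the loss is bounded, we may ignore this conditioning.

The observations containing signals then have a law that does not depend on $\sigma_0$. With the $\varepsilon_n$ revealed, we obtain a regular parametric experiment whose likelihood ratios do not involve $x_0$. Its Fisher information per observation at $\sigma_0=1$ is $2d(1-p)$. The local asymptotic minimax theorem [18, Theorem 8.11] bounds the limiting normalized quadratic risk below by the inverse information. Thus, uniformly in $\rho$,
$$
\mathcal R_N(\rho)\ge\frac{1-o(1)}{\sqrt{2d(1-p)N}},
$$
even when the $\varepsilon_n$ are observed. This completes (ii), and also (i) for $\rho>\sqrt L$. ∎

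### C. Theorem 1

Fix $\rho>0$ and $a\in(0,1)$, and take $\delta=a\gamma_N^*$ with $\gamma_N^*$ as in Section IV. Constants may depend on $\rho$ and $a$. By (20), it suffices to rule out (b) for large $N$ and then let $a\to1$.

Suppose that (b) holds. By (21) and Proposition 1, $e^{\psi'}\le CLe^{\rho\sqrt L}$. Lemma 2(i) then gives
$$
|g''(0)|=(1+o(1))\frac{e^{\rho\sqrt L}}{4\rho^2a}.\tag{22}
$$
Since $|g(0)|\le C$, the Taylor bound in the proof of Lemma 2 shows that $g(z)=(1+o(1))g''(0)z^2/2$ for $L^{-12}\le|z|\le L^{-6}$. In particular, $|g|\to\infty$ there.

Let $J(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It is subharmonic on $\mathbb C$ and vanishes on $[-1,1]$. It satisfies $J(w)\le\log(1+2|w|)$, and $J(w)=\log|2w|+o(1)$ as $w\to\infty$.

Let $S=\sqrt{\rho'^2-z^2}$ and
$$
\beta(z)=\log\Big|\frac{\rho'+S}{\rho'-S}\Big|=2\log\frac{|\rho'+S|}{|z|}.
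$$
This function is nonnegative, harmonic off $E_{\rho'}\cup\{0\}$, zero on $E_{\rho'}$ and bounded for $|z|\ge1$. With $T=\sqrt{L+3\log L}$, consider
$$
F=J\circ g+\beta-T\operatorname{Re}S\qquad\text{on}\qquad\Omega=\{|y|<T,\ |z|>L^{-12}\}\setminus E_{\rho'}.
$$
It is subharmonic and bounded above. We have the following values.

- On $E_{\rho'}$, $F=0$, because $g$ takes values in $[-1,1]$.
- On $|y|=T$, (8) gives $F\le C+\ell'-T^2/2\le0$.
- On both circles $|z|=L^{-12}$ and $|z|=L^{-6}$, (22) gives $F=\log(4\rho^2|g''(0)|)-\rho\sqrt L+o(1)=K+o(1)$, where $K=\log(1/a)>0$.

On these two circles, $\beta$ equals $24\log L+O(1)$ and $12\log L+O(1)$ respectively. The function $F-K\beta/(20\log L)$ is therefore nonpositive on the boundary of $\Omega$. On the circle $|z|=L^{-6}$, which lies in $\Omega$, it equals $2K/5+o(1)>0$. This contradicts the maximum principle. ∎

## APPENDIX D
## PROOF OF THEOREM 3

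In this appendix, $L=2\log(1/\eta)$. Lemmas 1–4 and (21) use $L$ only as a large parameter. They hold with the same proofs when $V$ and $W$ are replaced by $0$, taking $x=t$ in (P2). By Proposition 1, $\psi$ is then replaced by $\psi_0$.

*Upper bound.* We may assume $\rho\le\sqrt L$. Define the upper estimate with the distance $\sup_I|P(I)-P'(I)|$ and the radius $L\eta$ in (12).

Let $\bar P$ be the average law of the norms under the exact model. Divide $[0,\infty)$ into $\lceil1/\eta\rceil$ intervals of $\bar P$-mass at most $\eta$. Since $N\ge\eta^{-2}$, Hoeffding's inequality and a union bound show that, with probability at least $1-\eta^2$,
$$
\sup_I|P_N(I)-\bar P(I)|\le L\eta/2+3\eta<L\eta.
$$

The kernel built in Appendix B-A now satisfies $|f(t)|+|f'(t)|\le L^C\eta^{-1}(1+t^2)^{-1}$. One integration by parts over $[0,\infty)$ gives (16), and (15) is unchanged. The error is thus at most $L^Ce^{-\psi_0(L/2,\rho)}+\eta$. Finally, $\eta\le e^{-\psi_0(L/2,\rho)}$.

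*Lower bound.* For $\rho\le\sqrt L$, take $\delta=L^{-6}e^{-\psi_0(\ell',\rho')}$. Repeat the proof of Lemma 5 with $\Phi=\int f(P_1-P_0)$ and with the threshold $\eta$ in place of $1/(NL)$.

If $\|P_1-P_0\|_1\ge\eta$ for all pairs, we obtain $b\ge\eta$ and the same bounds on the differences of $U$. Also $|U(ze_1)|\le e^{y^2/2}$, since $|f|\le1$. Hence $|g|\le C\eta^{-1}e^{y^2/2}$, and (b) holds with $V=0$. Lemma 2(i) excludes this, as in Appendix C-B.

Some pair is therefore at total variation distance less than $\eta/2$. Correcting the signals of $P_1$ to satisfy (A3) costs at most $P[\|Z\|>L]\le\eta/2$. The single law $P_0$ is then admissible for both noise variances $1$ and $1-\delta$. Thus $\mathcal R_N(\rho,\eta)\ge\delta/4$, and (21) gives the claim.

For $\rho>\sqrt L$, we have $e^{-\psi_0(L/2,\rho)}=\eta$. It suffices to note that pure noises with standard deviations $1$ and $1+c\eta$ are within total variation distance $\eta$ of each other. ∎
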